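# A SHARP COALITION THRESHOLD FOR OBEDIENCE IN COMMON-VALUE ALLOW/STOP COMMITTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ORBIT coordinates $m$ safety monitors through private recommendations. It executes their median report with probability $1-\eta$ and a random monitor's report otherwise, and it audits that no single monitor gains by disobeying. We determine how much stronger this audit must be before it certifies anything about the policy. We consider two interventions, monitors with common values, and coalitions of $k$ monitors that pool their information and deviate together. For exact obedience and fixed $\eta\in(0,1/2]$, there is a sharp threshold at $k=(m^2/2)^{1/3}$ as $m\to\infty$. Below it, provided the monitors' observations leave the better intervention uncertain, the median can be made to follow any policy up to vanishing error, including one that is always wrong. Above it, the median of every obedient mediator has vanishing regret against the better constant intervention.

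We also determine the order of the threshold in two variants of this model. A sufficiently small inverse-polynomial audit tolerance raises it to $\Theta((m^2\log m)^{1/3})$. For polynomially small $\eta$, the best anonymous replacement for the random monitor lowers it to $\Theta(\sqrt{m\log m})$.

## 1 INTRODUCTION

A defense that coordinates several monitors needs a reason to trust the coordinator. ORBIT (Anonymous, 2027) offers obedience: given its recommendation and private information, no monitor should prefer a different report. Under the pure median this requirement is empty, because no minority can overturn a unanimous recommendation. ORBIT therefore mixes the median with a randomly selected report, and its experiments show that obedience then excludes some fitted policies. Its guarantee concerns changes to a single report.

Such a guarantee can be weak. In majority elections, a sender can steer strategic voters by controlling the events in which they are pivotal (Chan et al., 2019; Heese & Lauermann, 2024). A natural remedy is to let monitors compare their recommendations and respond jointly. If the whole committee does so, it acts as one decision maker and cannot do worse than ignoring the mediator. We ask how many monitors must confer before this protection appears. For receivers whose payoffs do not depend on one another, two leaked signals can already force a scheme to be public (Haghtalab et al., 2025). Under the pure median, no minority coalition is enough. For ORBIT's mixture, the answer has order $m^{2/3}$. Appendix A discusses earlier work.

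We make three contributions: **(1)** We locate the threshold for ORBIT's rule, including its leading constant (§3.1). **(2)** We determine the cost of auditing with a positive tolerance (§3.2). **(3)** We find the best order attainable by replacing the random monitor with another anonymous lottery (§3.3). Table 1 collects the results.

**Table 1:** Coalition size at which obedience begins to certify low regret for the median. All rows assume two interventions, common values, $m\to\infty$, and $\eta=m^{-b+o(1)}\le 1/2$. The lower bounds use Assumption 1.

| Rule and audit | Threshold | Evidence |
|---|---|---|
| ORBIT's rule, exact obedience, $b\ge0$ | $(1+o(1))\big(\tfrac{1+3b}{2}m^2\big)^{1/3}$ | Theorem 1 |
| ORBIT's rule, tolerance $m^{-a}$ with $a>b+\frac13$ | $\Theta\big((m^2\log m)^{1/3}\big)$ | Theorem 2 |
| Best anonymous lottery, exact obedience, $b>0$ | $\Theta\big(\sqrt{m\log m}\big)$ | Theorem 3 |

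## 2 Coalition Obedience in a Common-Value Committee

The number of monitors $m$ is odd. An *instance* consists of a finite set of contexts $s$, a distribution on them, values $u_s\in[-1,1]$, and private observations $v_i(s)$. The value $u_s$ is the advantage of STOP over ALLOW and is shared by all monitors. Write $v=(v_1(s),\dots,v_m(s))$.

A mediator $x$ observes $s$, draws a profile $c\sim x_s$ in $\{-1,+1\}^m$, and privately sends $c_i$ to monitor $i$. Here $+1$ means STOP. The *margin* $M=M(c)=\sum_i c_i$ belongs to the set $\mathcal M$ of odd integers in $[-m,m]$. When the reports have margin $M$, the platform stops with probability

$$f(M)=(1-\eta)\mathbf 1\{M>0\}+\eta\, g(M).\tag{1}$$

ORBIT's rule has $g(M)=(m+M)/(2m)$, and we use this $g$ unless stated otherwise. Throughout, $0<\eta\le1/2$ and $\eta=m^{-b+o(1)}$ for a fixed $b\ge0$. A constant $\eta$ has $b=0$. Logarithms are natural.

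**Definition 1 (Coalition obedience).** *A plan for a coalition $T$ maps its pooled information $(v_T,c_T)$ to reports $\tilde c_T$. The plan's gain is*
$$\mathbb E\big[u_s\big(f(M(\tilde c_T,c_{-T}))-f(M(c))\big)\big].$$
*A mediator is $(k,\varepsilon)$-obedient if every plan of every coalition with at most $k$ members has gain at most $\varepsilon$.*

The case $(1,0)$ is ORBIT's exact obedience, which is Bayes correlated equilibrium (Bergemann & Morris, 2016). Increasing $k$ strengthens the requirement.

### 2.1 What an Audit Can Certify

The *median policy* of $x$ is $\pi^x_s=P(M>0\mid s)$. It differs from the executed stopping probability by at most $\eta$. The regret of a policy $\pi$ against the better constant intervention is

$$\operatorname{Reg}(\pi)=\max\{0,\mathbb E u_s\}-\mathbb E[u_s\pi_s].$$

No coalition audit can guarantee more than $\operatorname{Reg}\le0$ in general. When monitors have no private information, every policy with $\operatorname{Reg}\le 0$ is obedient for all $k$ if it is recommended unanimously.

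To be steered, the monitors must lack some information that the mediator has. Write $u_s^+$ and $u_s^-$ for the positive and negative parts of $u_s$, and fix $\gamma\in(0,1/2]$.

**Assumption 1 (Residual uncertainty).** *For every $v$ of positive probability, $\mathbb E[u_s^+\mid v]\ge\gamma$ and $\mathbb E[u_s^-\mid v]\ge\gamma$.*

**Definition 2 (Vacuous and sound audits).** *As $m\to\infty$, the $(k,\varepsilon)$ audit is*

- ***vacuous*** *if, for every instance satisfying Assumption 1 and every policy $\pi$, some $(k,\varepsilon)$-obedient mediator has $\max_s|\pi_s^x-\pi_s|=o(1)$;*
- ***sound*** *if, in every instance, every $(k,\varepsilon)$-obedient mediator has $\operatorname{Reg}(\pi^x)\le o(1)$.*

*Both error terms must be uniform over instances, policies, and mediators.*

The two properties exclude each other. Take $u_s=\pm1$ with equal probability and no private information. A vacuous audit accepts a median that is wrong with probability $1-o(1)$, and its regret tends to $1/2$.

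### 2.2 Reducing Obedience to Margins

Define a signed measure on $\mathcal M$ by $\mu(M)=\mathbb E[u_s\mathbf 1\{M(c)=M\}]$. Then $\|\mu\|_1\le1$. Let $\mu^v$ be the same measure conditional on $v$, and write $\langle\mu,p\rangle=\sum_M\mu(M)p(M)$.

Assume $k\le m/4$. Let $J$ count the $+1$ recommendations in a uniformly random set of $k$ monitors. Given the margin, $J$ has the hypergeometric law

$$H_j(M)=P_M(J=j)=\binom{(m+M)/2}{j}\binom{(m-M)/2}{k-j}\Big/\binom mk .$$

This is a polynomial in $M$ with $H_j(0)>0$. Its normalization is the likelihood ratio

$$L_j(M)=\frac{H_j(M)}{H_j(0)}=\prod_{i=0}^{j-1}\Big(1+\frac{M}{m-2i}\Big)\prod_{i=0}^{k-j-1}\Big(1-\frac{M}{m-2i}\Big).$$

We have $L_j(-M)=L_{k-j}(M)$ and $L_j(\pm1)=1+O(k/m)$. Applying $1+t\le e^t$ to each factor gives

$$0\le L_j(M)\le\exp\frac{|2j-k|\,|M|}{m-2k}\qquad\text{for real }|M|\le m-2k.\tag{2}$$

**Lemma 1 (Margin constraints).** *Every $(k,0)$-obedient mediator satisfies*

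$$\sum_M\mu(M)L_j(M)\,[f(M)-f(M-2r)]\ge0\qquad(0\le j\le k,\ \ j-k\le r\le j).\tag{3}$$

*Conversely, suppose each $x_s$ is invariant under permutations of the monitors. If (3) holds for a given $j$, all $r$, and every $\mu^v$, then no coalition of size $k$ gains by deviating when it sees $j$ recommendations of $+1$.*

*Proof.* Consider the plan that acts only when $J=j$ and then lowers the number of $+1$ reports by $r$. Its gain, averaged over coalitions of size $k$, is $-H_j(0)$ times the sum in (3). Terms with $M-2r\notin\mathcal M$ have $L_j(M)=0$ and are omitted.

For the converse, condition on $v$. Each particular $c_T$ with $j$ positive entries has probability $H_j(M)/\binom kj$ given $s$ and $M$. Any response to it changes the margin by some $-2r$. Its contribution to the gain is therefore a negative multiple of the sum in (3) for $\mu^v$. □

A plan for a smaller coalition is also a plan for one of size $k$, so only size $k$ needs checking. For ORBIT's rule, (3) reads

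$$(1-\eta)\sum_{0<M<2r}\mu(M)L_j(M)+\frac{\eta r}{m}\langle\mu,L_j\rangle\ge0\qquad(1\le r\le j),\tag{4}$$

$$(1-\eta)\sum_{-2r<M<0}\mu(M)L_j(M)+\frac{\eta r}{m}\langle\mu,L_j\rangle\le0\qquad(1\le r\le k-j).\tag{5}$$

## 3 Thresholds for the Obedience Audit

### 3.1 Exact Obedience Has a Sharp Threshold

**Theorem 1 (Sharp coalition threshold).** *In the model of §2 with ORBIT's rule, let*
$$k^\star=\Big(\frac{1+3b}{2}\,m^2\Big)^{1/3}$$
*and fix $t\in(0,1)$. The $(k,0)$ audit is vacuous for $k\le(1-t)k^\star$, with polynomially small policy error. It is sound for $k\ge(1+t)k^\star$.*

The exponent has a short explanation. A mediator protects a bad decision by giving it a margin above $2k$, which no coalition can overturn. It deters attempts to influence the random monitor by occasionally arranging a correct decision with margin one. A coalition can begin to tell these cases apart when the bias $k/m$ exceeds its sampling error $1/\sqrt k$.

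This argument does not prove either half of the theorem. Exact obedience must also hold after exponentially unlikely observations, and these strongly indicate the large margin. The mediator has to cancel their effect with further rare profiles. The next two lemmas determine when it can.

**Lemma 2 (Small coefficients delay the rise of a bounded polynomial).** *Suppose $k^3/m^2\to\kappa$ and $0<\kappa<\lambda$. There is $\zeta>0$ such that the following holds for large $m$. If a real polynomial $p=\sum_j\nu_jL_j$ has $\sum_j|\nu_j|\le k^{-\lambda}$ and $|p(M)|\le1$ for all $M\in\mathcal M$ with $M>2k$, then $|p(2k+1)|\le k^{-\zeta}$.*

**Lemma 3 (A step with small coefficients).** *Suppose $k^3/m^2\to\kappa<\infty$ and $0<\lambda<\kappa$. For large $m$ there is a real polynomial $p=\sum_j\nu_jL_j$, nondecreasing on $[-m,m]$, such that*
$$p(-m)\to0,\qquad p(0)=0,\qquad p(2k-3)\to1,\qquad p(m)=1,$$
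*and $|\nu_j|\le k^{-\lambda-1/2}e^{-d_j/\log k}$ for all $j$, where $d_j=|2j-k|/\sqrt k$.*

By duality, Lemma 2 supplies the cancelling profiles. Lemma 3 supplies a combination of obedience constraints that bounds regret. A coalition moves the random-monitor term by at most $\eta k/m=k^{-(1+3b)/2+o(1)}$, so the relevant value of $\lambda$ is $(1+3b)/2$. Appendix B proves the lemmas, and Appendix C deduces the theorem.

### 3.2 A Positive Tolerance Raises the Threshold

ORBIT trains with a positive tolerance. Such an audit cannot use very rare observations, and the threshold changes order.

**Theorem 2 (Inverse-polynomial tolerance).** *In the model of §2 with ORBIT's rule, let $\varepsilon=m^{-a}$ for a fixed $a>b+1/3$. There are constants $0<C_1<C_2$, depending only on $a$ and $b$, such that the $(k,\varepsilon)$ audit is vacuous for $k\le C_1(m^2\log m)^{1/3}$ and sound for $k\ge C_2(m^2\log m)^{1/3}$.*

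### 3.3 A Better Lottery Lowers the Exponent to One Half

The random monitor gives a report the same influence at every margin. Concentrating that influence at margins of order $k$ works better, and no anonymous lottery improves the resulting order.

**Theorem 3 (Best anonymous lottery).** *In the model of §2, suppose $b>0$. For every $g:\mathcal M\to[0,1]$ in (1), the $(k,0)$ audit is vacuous when $k\le\frac12\sqrt{b\,m\log m}$. For an explicit nondecreasing $g$ with $g(-m)=0$ and $g(m)=1$, it is sound when $k\ge2\sqrt{(1+b)\,m\log m}$.*

Appendix D proves Theorems 2 and 3.

## 4 Limitations

The theorems cover two interventions and common values. We do not determine the threshold with an INSPECT action or with the unequal cost weights of ORBIT's experiments. The guarantees concern the median policy and transfer to the executed policy with an additional error of at most $\eta$. Vacuity needs Assumption 1, which fails if the monitors' observations determine the context.

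The results describe what an audit certifies. They do not show that ORBIT's fitted policies are poor. The thresholds are asymptotic, and Lemma 3 is not designed to give useful estimates for small committees. Appendix E gives a separate example with five monitors.

## 5 Conclusion

For common-value allow/stop decisions with residual uncertainty and fixed $\eta$, ORBIT's single-report guarantee extends to coalitions of almost $(m^2/2)^{1/3}$ monitors while leaving the median policy asymptotically unrestricted. Slightly larger coalitions force it to have vanishing regret. The threshold depends on the audit tolerance and on the lottery mixed with the median. Unequal monitor values and a third intervention are the natural next cases.

## REFERENCES

I. Abraham, D. Dolev, R. Gonen, and J. Halpern. Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. In *PODC*, 2006.

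R. Alonso and O. Câmara. Persuading voters. *American Economic Review*, 106(11), 2016.

Anonymous. ORBIT: Online regret-bounded intervention for tool-using agents. Under review at ICLR, 2027.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11(2), 2016.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

J. Chan, S. Gupta, F. Li, and Y. Wang. Pivotal persuasion. *Journal of Economic Theory*, 180, 2019.

N. Haghtalab, M. Qiao, and K. Yang. Leakage-robust Bayesian persuasion. In *EC*, 2025. arXiv:2411.16624.

Q. Han, G. Schoenebeck, B. Tao, and L. Xia. Aggregating information and preferences with bounded-size deviations. arXiv:2505.10388, 2025.

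G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8, 1933.

C. Heese and S. Lauermann. Persuasion and information aggregation in elections. CRC TR 224 Discussion Paper 128, revised 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

T. Kerman, P. J.-J. Herings, and D. Karos. Persuading strategic voters. GSBE Research Memorandum 004, Maastricht University, 2020.

J.-F. Laslier and J. W. Weibull. An incentive-compatible Condorcet jury theorem. *Scandinavian Journal of Economics*, 115(1), 2013.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

J. M. Shah, I. A. Kash, and N. Parde. A Bayesian correlated equilibrium for early insider-threat detection. arXiv:2609.03096, 2026.

J. Shaki, J. Gan, and S. Kraus. Bayesian persuasion with externalities: Exploiting agent types. arXiv:2412.12859, 2024.

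## APPENDICES

**Appendix organization.** Appendix A reviews related work. Appendices B–D contain the proofs, and Appendix E works through a small example. In the proofs, $m$ is sufficiently large, $\ell=\log k$, and implied constants may depend on the fixed parameters.

## A EXTENDED RELATED WORK

**Mediated monitoring.** Shah et al. (2026) and ORBIT (Anonymous, 2027) combine median aggregation with unilateral obedience. Laslier & Weibull (2013) earlier mixed majority rule with a randomly selected voter to encourage informative voting.

**Persuading voters.** Alonso & Câmara (2016) study public signals. Chan et al. (2019) and Kerman et al. (2020) study private signals sent to strategic voters. The closest predecessor of our vacuity results is Heese & Lauermann (2024), who implement arbitrary state-contingent outcomes in large majority elections. They allow heterogeneous private preferences and consider unilateral deviations. The use of rare close elections to control incentives comes from this literature. We show that it can withstand polynomially large coalitions that share information, and we identify where it stops working.

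**Leaks and coalitions.** Definition 1 is a form of $k$-resilience (Abraham et al., 2006). Haghtalab et al. (2025) study leaked signals without payoff externalities. They find a collapse to public persuasion at logarithmically many leaks for some instances of their one-sided notion, and at two leaks for the two-sided notion. Shaki et al. (2024) study the complexity of persuasion with joint deviations. Han et al. (2025) find coalition thresholds for voters with conflicting preferences and exogenous signals. To our knowledge, the thresholds in Table 1 are new.

**Polynomial methods.** Duality between locally indistinguishable distributions and low-degree polynomials is standard (Bogdanov et al., 2016; 2019). Here the constraint is a pointwise likelihood-ratio bound, whose dual is a coefficient norm in the basis $L_j$. Polyanskiy et al. (2017) analyze related linear programs by complex analysis. Lemma 2 uses the Phragmén–Lindelöf method in the borderline regime of Hardy's (1933) uncertainty principle. The function $Q_0$ in the proof of Lemma 3 is, up to normalization, the classical integral for a Coulomb wave function.

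## B PROOFS OF THE POLYNOMIAL LEMMAS

### B.1 Proof of Lemma 2

Put $F(z)=p(m\sqrt{z/k})$, using the principal square root. This function is holomorphic off $(-\infty,0]$ and continuous up to each side of the cut. Let $\alpha=(m/(m-2k))^2=1+o(1)$. The product formula for $L_j$ gives

$$|F(z)|\le3^k\quad(|z|\le k),\qquad |F(-t\pm i0)|\le k^{-\lambda}e^{\alpha t/2}\quad(t\ge0).\tag{6}$$

For the second bound, $M$ is imaginary, so each factor has modulus at most $(1+\alpha t/k)^{1/2}$.

Fix $z_1\in(4\kappa,4\lambda)$ and set
$$A=\max\Big\{1,\ \max_{z_1\le t\le k}|F(t)|e^{-8t^2/k}\Big\}.$$
We first bound $F$ in terms of $A$ and then show that $A\le2$.

**A superharmonic majorant.** On $\Omega=\mathbb C\setminus((-\infty,0]\cup[z_1,\infty))$, define the harmonic function
$$W(z)=\operatorname{Re}\int_{z_1}^z\sqrt{z_1/t-1}\,dt .$$
It is symmetric under conjugation and extends continuously to $\mathbb C$. The integrand is purely imaginary on the two cuts. Hence $W=0$ on $[z_1,\infty)$, $W<0$ on $(0,z_1)$, and $W=-\pi z_1/2$ on $(-\infty,0]$.

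Write $y=\operatorname{Im}z$. In the upper half-plane the integrand is $-i+iz_1/(2t)+O(|t|^{-2})$ at infinity, so $W-y$ is bounded there. The minimum principle gives $W\ge|y|-\pi z_1/2$.

Next let $V(z)=\operatorname{Im}[(z+1)\log(z+1)]$ for $y\ge0$, and let $V(\bar z)=V(z)$. This function is harmonic off the real axis. It vanishes on the positive axis and is nonnegative for $\operatorname{Re}z>0$, so it is subharmonic on $\Omega$. It also satisfies
$$V(-t)=-\pi(t-1)_+\quad(t\ge0),\qquad V(z)\le|y|\,(1+\log(k+1))\quad(|z|\le k).$$

With $\tau=\frac{\alpha}{2\pi}\ell+17$, the function
$$U=\tau W-\frac{\alpha}{2\pi}V+\frac8k\operatorname{Re}(z^2)+1$$
is superharmonic on $\Omega$. We check that $\log|F|\le\log A+U$ on the boundary of $\Omega\cap\{|z|<k\}$.

- On $[z_1,k]$, this follows from the definition of $A$.
- On the negative axis, $U(-t)\ge-\pi z_1\tau/2+\alpha t/2\ge-\lambda\ell+\alpha t/2$, because $z_1<4\lambda$. Now use (6).
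- On $|z|=k$, we have $\frac8k\operatorname{Re}(z^2)\ge8k-16|y|$. Thus $U\ge8k-O(\ell)\ge k\log3$, and (6) applies again.

The maximum principle yields

$$|F(z)|\le Ae^{U(z)}\qquad(|z|\le k).\tag{7}$$

**From the grid to the interval.** Suppose $A>1$, and let $t_*$ attain the maximum that defines it. The bound $3^k$ forces $t_*\le k/2$. On $\{|z|\le k,\ \operatorname{Re}z\ge z_1/2\}$, the function $U$ is $O(\ell)$-Lipschitz. Since $|F(t_*)|=Ae^{U(t_*)-1}$, inequality (7) gives $|F|=O(|F(t_*)|)$ within distance $1/\ell$ of $t_*$. Cauchy's estimate then gives $|F'|=O(\ell|F(t_*)|)$ within distance $1/(2\ell)$.

By hypothesis, $|F|\le1$ at the points $kM^2/m^2$ with $M\in\mathcal M$ and $M>2k$. These points run from $4\kappa+o(1)<z_1$ to $k$, with gaps of at most $4k/m$. Therefore
$$|F(t_*)|\le1+O(\ell k/m)\,|F(t_*)|,$$
and $A\le|F(t_*)|\le2$.

**Conclusion.** The margin $2k+1$ corresponds to $z=4\kappa+o(1)$. At this point $U=(W(4\kappa)/(2\pi)+o(1))\ell$. Since $W(4\kappa)<0$, inequality (7) proves the lemma. □

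### B.2 Proof of Lemma 3

**Construction.** Fix $z_1\in(4\lambda,4\kappa)$. Choose constants $\beta\in(0,1)$, $h>0$, and $\lambda'$ such that, with $\phi=\pi-\arctan(1/h)$,
$$\lambda<\lambda'<\frac{\beta\phi z_1}{4\pi}.$$
Let $n$ range over the integers with $\ell^{10}<n\le k/\ell^2$. Put
$$t_n=\frac{\beta}{4\pi n},\qquad \tau=\sum_nt_n=\Big(\frac\beta{4\pi}+o(1)\Big)\ell,\qquad N=\lceil\sqrt\ell\,\rceil .$$
Define
$$G(\omega)=(1-\omega^2)^Ne^{-i\tau z_1\operatorname{artanh}\omega},\qquad Q(z)=\int_{-1}^1G(\omega)\prod_n(1+i\omega t_nz)\,d\omega .$$
The polynomial $Q$ is real because $G(-\omega)=\overline{G(\omega)}$ on $(-1,1)$. Finally, set
$$q(\theta)=\theta^2(\theta+\sqrt{z_1})^2\Big(1-\frac{\theta^2}k\Big)^{\lfloor k/4\rfloor}Q(\theta^2)^2,$$
$$Z=\int_0^{\sqrt k}q(\theta)\,d\theta,\qquad p(M)=\frac1Z\int_0^{M\sqrt k/m}q(\theta)\,d\theta .$$
The degree of $p$ is at most $5+k/2+4k/\ell^2\le k$. It is nondecreasing on $[-m,m]$, with $p(0)=0$ and $p(m)=1$. Euler's product for $\sinh$ gives

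$$\prod_n(1+t_n^2z^2)\le e^{\beta|z|/4}\qquad(z\in\mathbb R).\tag{8}$$

**Step 1: the derivative concentrates at $\theta=\sqrt{z_1}$.** Let
$$Q_0(z)=\int_{-1}^1G(\omega)e^{i\tau\omega z}\,d\omega,\qquad G_1(\omega)=G(\omega)e^{i\tau z_1\omega}.$$
On the real line, $Q_0$ is real and $|Q_0|\le2$. By Plancherel's identity,
$$E:=\int_{\mathbb R}Q_0^2=\frac{2\pi}{\tau}\|G_1\|_2^2=\Theta(\ell^{-5/4}).$$
The function $G_1$ vanishes at $\pm1$, and $|G_1'(\omega)|\le(1-\omega^2)^{N-1}(2N|\omega|+\tau z_1\omega^2)$. Integrating by parts and applying Plancherel again,
$$\frac1E\int_{\mathbb R}(z-z_1)^2Q_0(z)^2\,dz=\frac{\|G_1'\|_2^2}{\tau^2\|G_1\|_2^2}=O\Big(\frac N{\tau^2}+\frac1{N^2}\Big)=o(1).$$
Thus $Q_0^2\,dz/E$ converges weakly to the point mass at $z_1$.

For $0\le z\le\ell^2$, the product inside $Q$ equals $\exp(i\tau\omega z+O(\ell^{-6}))$, since $\sum_nt_n^2=O(\ell^{-10})$. Hence
$$\int_0^{\ell^2}|Q^2-Q_0^2|=O(\ell^{-4})=o(E).$$
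For $\ell^2\le z\le k$, inequality (8) gives $(1-z/k)^{\lfloor k/4\rfloor}Q(z)^2=O(e^{-(1-\beta)z/4})$. This range contributes $o(E)$ to the integral of $q$.

Under the substitution $\theta=\pm\sqrt z$, the measure $q(\theta)|d\theta|$ becomes $Q(z)^2dz$ multiplied by
$$\tfrac12\sqrt z\,(\sqrt{z_1}\pm\sqrt z)^2(1-z/k)^{\lfloor k/4\rfloor}.$$
These weights are uniformly bounded on $[0,k]$ and converge locally uniformly. Their limit at $z_1$ is positive for the plus sign and zero for the minus sign. Therefore $Z=\Theta(E)=k^{-o(1)}$, and the mass of $q$ on $[-\sqrt k,\sqrt k]$ outside any fixed neighborhood of $\sqrt{z_1}$ is $o(Z)$.

The margin $2k-3$ corresponds to $\theta\to\sqrt{4\kappa}>\sqrt{z_1}$. It follows that $p(-m)\to0$ and $p(2k-3)\to1$.

**Step 2: the polynomial is small near the imaginary axis.** Let $|\operatorname{Re}\theta|\le1/\ell$, and write $y=\operatorname{Im}\theta$ and $B(y)=(1+y^2/k)^{k/2}$. Then $\theta^2=-y^2+\Delta$ with $|\Delta|\le(1+2|y|)/\ell$.

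Suppose $\omega=O(1)$ satisfies

$$|1-i\omega t_ny^2|^2\le1+t_n^2y^4\qquad\text{for all }n.\tag{9}$$

Then $|1+i\omega t_n\theta^2|\le(1+t_n^2y^4)^{1/2}(1+t_n|\omega\Delta|)$, and (8) gives

$$\prod_n|1+i\omega t_n\theta^2|^2\le\exp\big(\beta y^2/4+O(1+|y|)\big).\tag{10}$$

Condition (9) holds for real $\omega$. When $|y|\le\ell$, it also holds on the circular arc
$$\Gamma=\{\omega:\ |\omega|^2+2h\operatorname{Im}\omega=1,\ \operatorname{Im}\omega\le0\},$$
which joins $-1$ to $1$. Indeed, $t=t_ny^2$ lies in $[0,1/h]$, and on $\Gamma$ we have
$$|1-i\omega t|^2=1+t^2+2t(1-ht)\operatorname{Im}\omega\le1+t^2 .$$

On the interior of $\Gamma$,
$$\arg\frac{1+\omega}{1-\omega}=\arg(-h-i)=-\phi .$$
Consequently $|G(\omega)|^2\le e^{O(N)-\tau z_1\phi}=k^{-\beta\phi z_1/(4\pi)+o(1)}$ there. The function $G$ is holomorphic between $[-1,1]$ and $\Gamma$ and continuous up to the boundary, so either path may be used to compute $Q$.

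Fix $\beta<\beta_0<\beta_1<1$. Use $\Gamma$ when $|y|\le\ell$, and use $[-1,1]$ otherwise. In the second case, $e^{(\beta_0-\beta)y^2/4-O(1+|y|)}$ exceeds every fixed power of $k$. In both cases (10) gives $|Q(\theta^2)|^2\le k^{-\lambda'}e^{\beta_0y^2/4}$. For a small constant $c_0>0$ and $y^2\le c_0k$, this implies

$$|Q(\theta^2)|^2\le k^{-\lambda'}B(y)^{\beta_1/2}.\tag{11}$$

For $y^2>c_0k$, both $k^{\lambda'}$ and the crude bound $|Q(\theta^2)|^2\le4(2+y^2)^{2k/\ell^2}$ are $B(y)^{o(1)}$, uniformly in $y$. So (11) holds for all $y$.

We also have $|1-\theta^2/k|^{\lfloor k/4\rfloor}=O(B(y)^{1/2})$. Integrating $q$ along the segment from $0$ to $\theta$ gives

$$|p(m\theta/\sqrt k)|\le k^{-\lambda'+o(1)}(1+|y|)^5B(y)^{(1+\beta_1)/2}.\tag{12}$$

**Step 3: extracting the coefficients.** For real $|X|<m-2k$, we claim that

$$\nu_j=\frac1{2\pi i}\int_{X-i\infty}^{X+i\infty}\frac{2(m-k)\,p(M)\,dM}{L_j(M)\,(m-2j+M)\,(m-2k+2j-M)}.\tag{13}$$

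To check this, substitute $L_l$ for $p$. The integrand is $O(|M|^{-2})$. If $l>j$, all poles to the left of the line cancel. If $l<j$, all poles to its right cancel. The integral is zero in both cases. If $l=j$, the only pole on the left has residue one. Thus the $L_j$ form a basis of the polynomials of degree at most $k$, and (13) holds.

Take $|X|=m/(\sqrt k\,\ell)$ with $(2j-k)X\ge0$, and put $M=X+imy/\sqrt k$. Estimating each factor of $L_j$,
$$|L_j(M)|\ge L_j(X)\Big(1+\frac{m^2y^2}{k(m+|X|)^2}\Big)^{k/2}\ge L_j(X)\,B(y)^{1-o(1)}.$$
The last step uses $1+\vartheta t\ge(1+t)^\vartheta$ for $t\ge0$ and $0\le\vartheta\le1$. Since $\log(1+t)\ge t-t^2$ for small $|t|$, we also have $\log L_j(X)\ge d_j/\ell-o(1)$.

The two linear factors in (13) each have modulus at least $m/2$. By (12),
$$|\nu_j|\le k^{-\lambda'-1/2+o(1)}e^{-d_j/\ell}\int_{\mathbb R}(1+|y|)^5B(y)^{-(1-\beta_1)/4}\,dy .$$
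The integral is finite for large $k$ and decreases in $k$, because $B(y)$ increases in $k$. Since $\lambda'>\lambda$, the coefficient bound follows. □

## C PROOF OF THEOREM 1

Let $\lambda_\star=(1+3b)/2$. By monotonicity in $k$, we may assume that $k^3/m^2\to\kappa=(1\mp t)^3\lambda_\star$. Then $\eta k/m=k^{-\lambda_\star+o(1)}$.

### C.1 Vacuity Below the Threshold

Write $e_M$ for the unit mass at $M$. A bar over a measure denotes its reflection under $M\mapsto-M$.

**Lemma 4 (Building the mediator).** *Suppose $k=o(m)$ and Assumption 1 holds. Let $\delta>0$, let $\rho$ be a signed measure on margins above $2k$ with $\|\rho\|_1\le\delta$, and put $\sigma=e_{2k+1}+\rho$. For every policy $\pi$ there is a mediator with $|\pi_s^x-\pi_s|\le2\delta/\gamma$ for all $s$ and with the following property. No coalition of size $k$ gains by deviating after seeing $j$ recommendations of $+1$ if*

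$$\frac{\eta k}{m}\Big(|\langle\sigma,L_j\rangle|+|\langle\sigma,L_{k-j}\rangle|+\frac{8\delta}\gamma\Big)\le\frac\delta4 .\tag{14}$$

*If $\rho=0$, the mediator uses only the margins $\pm1$ and $\pm(2k+1)$. In that case the conclusion also holds for every $g:\mathcal M\to[0,1]$, with $\eta k/m$ replaced by $\eta$ in (14).*

*Proof.* Work conditionally on $v$. Put $\delta'=2\delta/\gamma$ and
$$\gamma_\pm=\mathbb E[u_s^\pm\mid v],\qquad \alpha_+=\mathbb E[u_s\pi_s\mid v],\qquad\alpha_-=\mathbb E[u_s(1-\pi_s)\mid v].$$
Then $|\alpha_+|+|\alpha_-|\le1$. Split $\xi=\alpha_+\rho+\alpha_-\bar\rho$ into its positive and negative parts $\xi^\pm$, and let
$$A_\pm=\delta'\gamma_\pm-\|\xi^\pm\|_1\in[\delta,\delta'].$$

In context $s$, start with the measure $\pi_se_{2k+1}+(1-\pi_s)e_{-2k-1}$. Add $(\xi^++A_+e_1)/\gamma_+$ if $u_s>0$, and add $(\xi^-+A_-e_{-1})/\gamma_-$ otherwise. Either addition has mass $\delta'$. Divide by $1+\delta'$, draw a margin from the result, and choose a uniform profile with that margin. This changes $\pi_s$ by at most $\delta'$, and
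$$(1+\delta')\mu^v=\alpha_+\sigma+\alpha_-\bar\sigma+A_+e_1-A_-e_{-1}.$$

Insert this measure into (3) with $r\ne0$. Since $|r|\le k$, the median can change only at the margins $\pm1$. It contributes $(1-\eta)A_\pm L_j(\pm1)\ge\delta/4$, where the sign is that of $r$. The contribution of $g$ is at most the left side of (14) in absolute value. Lemma 1 now applies.

When $\rho=0$ and $g$ is arbitrary, bound each of the four terms separately using $|g(M)-g(M-2r)|\le1$. □

Suppose $\kappa<\lambda_\star$ and choose $\lambda\in(\kappa,\lambda_\star)$. Let $\delta=k^{-\zeta}$ be given by Lemma 2. That lemma says that the functional $p\mapsto p(2k+1)$ has norm at most $\delta$ with respect to
$$\|p\|=\max\Big\{\max_{M\in\mathcal M,\,M>2k}|p(M)|,\ \ k^\lambda\sum_j|\nu_j|\Big\}.$$
By the Hahn–Banach theorem, there are a signed measure $\rho$ on margins above $2k$ and numbers $y_j$, with $\|\rho\|_1+\max_j|y_j|\le\delta$, such that
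$$p(2k+1)=-\langle\rho,p\rangle+k^\lambda\sum_jy_j\nu_j\qquad\text{for all }p=\sum_j\nu_jL_j .$$
Taking $p=L_j$ gives $|\langle\sigma,L_j\rangle|\le\delta k^\lambda$. Since $\lambda<\lambda_\star$, condition (14) holds for every $j$. Lemma 4 therefore gives a $(k,0)$-obedient mediator with policy error at most $2k^{-\zeta}/\gamma$. □

### C.2 Soundness Above the Threshold

We use summation by parts in the following form. If every initial sum of a finite sequence is at least $-C$, where $C\ge0$, then its sum against nonnegative nonincreasing weights $\chi$ is at least $-C\max\chi$.

Let $S(R)=\sum_{0<M<2R}\mu(M)$ and $R_0=\lfloor k/4\rfloor$.

**Lemma 5 (Margins that a coalition can overturn).**

*(a) If a mediator is $(k,\varepsilon)$-obedient and $R\le R_0$, then $S(R)\ge-4/k-2\varepsilon-2\eta k/m$. For arbitrary $g:\mathcal M\to[0,1]$, the last term is replaced by $2\eta$.*

*(b) Under ORBIT's rule, if a mediator is $(k,0)$-obedient and $k=\Theta(m^{2/3})$, then $S(R)\ge-o(1)$ uniformly for $R\le k-1$.*

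*Proof.* (a) Consider the plan that changes $R$ reports from $+1$ to $-1$ whenever $J\ge k/4$. Averaging over coalitions,
$$(1-\eta)\sum_{0<M<2R}\mu(M)P_M(J\ge k/4)\ge-\varepsilon-\eta k/m .$$
For arbitrary $g$, replace $\eta k/m$ by $\eta$. When $M>0$, the variable $J$ has mean above $k/2$ and variance at most $k/4$. Chebyshev's inequality gives $P_M(J<k/4)\le4/k$, and the claim follows.

(b) Let $L=L_{k-1}$. Constraint (5) with $r=1$ gives $\frac\eta m\langle\mu,L\rangle\le2(1-\eta)$. Substituting this into (4),
$$\sum_{0<M<2r}\mu(M)L(M)\ge-2k\qquad(1\le r\le k-1).$$
On $[0,2k]$ we have
$$(\log L)'\ge\frac{k-1}{m+2k}-\frac1{m-2k}\ge\frac k{2m}.$$
So $L$ is increasing there, and $L(2R_0)\ge e^{kR_0/m}$ exceeds every power of $m$.

Put $\chi(M)=1/\max\{L(M),L(2R_0)\}$. Summation by parts gives
$$\sum_{0<M<2R}\mu L\chi\ge-\frac{2k}{L(2R_0)}=-o(1).$$
The remaining weight $1-L\chi$ is nonincreasing, lies in $[0,1]$, and vanishes beyond $2R_0$. By part (a), its contribution is also at least $-o(1)$. □

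Suppose $\kappa>\lambda_\star$. Choose $\lambda\in(\lambda_\star,\kappa)$ and take $p$ from Lemma 3. For any $(k,0)$-obedient mediator,

$$\mathbb E[u_s\pi_s^x]=\langle\mu,p\rangle+\sum_{M>0}\mu(M)(1-p(M))-\sum_{M<0}\mu(M)p(M).\tag{15}$$

The last sum is $o(1)$. In the middle sum, margins above $2k-3$ contribute $o(1)$. The other margins contribute at least $-o(1)$, by Lemma 5(b) and summation by parts. It remains to bound $\langle\mu,p\rangle=\sum_j\nu_j\langle\mu,L_j\rangle$ from below.

**Central counts.** Let $r_0=\lfloor m/(\sqrt k\,\ell^2)\rfloor=\Theta(k/\ell^2)$. For $k/4\le j\le3k/4$, both (4) and (5) apply with $r=r_0$. Together with (2), they give
$$|\langle\mu,L_j\rangle|\le\frac m{\eta r_0}e^{4d_j/\ell^2}=k^{\lambda_\star+o(1)}e^{4d_j/\ell^2}.$$
Since $\sum_je^{-d_j/(2\ell)}=O(\sqrt k\,\ell)$, these counts contribute at most $k^{\lambda_\star-\lambda+o(1)}=o(1)$ in absolute value.

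**Extreme counts.** For the other $j$, we have $|\nu_j|\le e^{-\sqrt k/(2\ell)}$. Using $r=1$ gives $\langle\mu,L_j\rangle\ge-2m/\eta$ for $j>0$, and $\langle\mu,L_j\rangle\le2m/\eta$ for $j<k$. At $j=0$ and $j=k$ only one of these bounds is available. It is the one we need, because
$$\nu_k=\frac{p(m)}{L_k(m)}\ge0,\qquad \nu_0=\frac{p(-m)}{L_0(-m)}\le0 .$$
These counts therefore contribute at least $-o(1)$.

We conclude that $\mathbb E[u_s\pi_s^x]\ge-o(1)$. Since $f(-M)=1-f(M)$, replacing $(u,c)$ by $(-u,-c)$ preserves obedience. This gives $\mathbb E[u_s(1-\pi_s^x)]\le o(1)$. The two inequalities together say that $\operatorname{Reg}(\pi^x)\le o(1)$. □

## D PROOFS FOR THE TWO VARIANTS

### D.1 Proof of Theorem 2

By monotonicity it suffices to take $k=\lfloor(\kappa m^2\log m)^{1/3}\rfloor$ for one small and one large constant $\kappa$. Hoeffding's (1963) inequality for sampling without replacement gives

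$$P_M\big(|2J-k-kM/m|\ge t\big)\le2e^{-t^2/(2k)}\qquad(t>0).\tag{16}$$

**Vacuity.** Apply Lemma 4 with $\rho=0$ and $\delta=m^{-1/10}$. Let $t_0=m\log m/(30k)$. If $|2j-k|\le t_0$, then (2) bounds both $L_j(2k+1)$ and $L_{k-j}(2k+1)$ by $m^{1/10}$. Since $\eta k/m\le m^{-1/3+o(1)}$, condition (14) holds for these $j$.

The gain of any plan is therefore at most $P(|2J-k|>t_0)$. For $\kappa\le1/180$, every margin used satisfies $k|M|/m\le t_0/2$. By (16), this probability is at most
$$2e^{-t_0^2/(8k)}\le2m^{-1/(7200\kappa)},$$
which is below $m^{-a}$ when $\kappa$ is small.

**Soundness.** Let $p(M)=P_M(2J-k\ge k^2/(4m))$, which is nondecreasing on $\mathcal M$. For large $\kappa$, inequality (16) gives $p(M)\le\varepsilon$ when $M\le k/8$, and $1-p(M)\le\varepsilon$ when $M\ge3k/8$.

Consider the plan that changes $r=\lfloor k/16\rfloor$ reports from $+1$ to $-1$ on the event defining $p$. Obedience implies
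$$(1-\eta)\sum_{0<M<2r}\mu(M)p(M)+\frac{\eta r}m\langle\mu,p\rangle\ge-\varepsilon .$$
Hence $\langle\mu,p\rangle\ge-2\varepsilon m/(\eta r)=-o(1)$, because $a>b+1/3$.

Use (15) with this $p$. Its last sum is $o(1)$. Its middle sum is at least $-o(1)$, by Lemma 5(a) and $2R_0\ge3k/8$. The symmetry argument of §C.2 completes the proof. □

### D.2 Proof of Theorem 3

**Vacuity.** Take $k=\lfloor\frac12\sqrt{bm\log m}\rfloor$. By (2), $L_j(2k+1)\le m^{b/2+o(1)}$ for all $j$. Apply the last part of Lemma 4 with $\rho=0$ and $\delta=m^{-b/4}$. The left side of the required inequality is at most $m^{-b/2+o(1)}=o(\delta)$, so the mediator is $(k,0)$-obedient.

**Soundness.** Take $k=\lceil2\sqrt{(1+b)m\log m}\,\rceil$, $R_0=\lfloor k/4\rfloor$, and $L=L_k$. The function $L$ is increasing on $[0,\infty)$. It is also nonnegative and nondecreasing on $\mathcal M$, where it is proportional to $P_M(J=k)$. Moreover,
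$$L(2R_0)\ge(1+2R_0/m)^k=m^{2(1+b)+o(1)}.$$

With all sums taken over $\mathcal M$, define
$$Z=2\sum_{M>2R_0}\frac1{L(M)},\qquad g(M)=\frac12+\frac1Z\sum_{2R_0<M'\le M}\frac1{L(M')}\quad(M>0),$$
and set $g(-M)=1-g(M)$. Then $g$ is nondecreasing from $0$ to $1$, and $Z\le2m/L(2R_0)=o(\eta)$.

Apply (3) with $j=k$ and $r=1$, and multiply by $Z/\eta$. The weight on $\mu(M)$ is

- exactly $1$ for $M>2R_0$;
- zero for $1<M<2R_0$;
- $O(Z/\eta)$ for $M=1$;
- between $0$ and $L(1)/L(2R_0)$ for $M<0$.

Thus $\sum_{M>2R_0}\mu(M)\ge-o(1)$. Since $\eta\to0$, Lemma 5(a) gives $S(R_0)\ge-o(1)$. Adding these shows that $\mathbb E[u_s\pi_s^x]\ge-o(1)$, and symmetry gives the other regret inequality. The same $g$ works for all larger $k$ by monotonicity. □

## E A Worked Example with Five Monitors

Take ORBIT's parameters $m=5$ and $\eta=0.1$. Let $u_s=\pm1$ with equal probability, and give the monitors no private information. With probability $139/159$, the mediator unanimously recommends the wrong intervention. With probability $20/159$, it recommends the right intervention to three uniformly chosen monitors and the wrong one to the other two.

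Consider a pair of monitors who are both told to stop. We have $H_2(5)=1$, $H_2(1)=0.3$, and $H_2(-1)=0.1$. Up to a positive factor, the left side of (3) for changing both reports is
$$-139(0.04)+20\,[\,0.3(0.94)-0.1(0.04)\,]=0 .$$
For changing one report it is
$$-139(0.02)+20\,[\,0.3(0.92)-0.1(0.02)\,]=2.7>0 .$$
A pair told to allow is symmetric. A pair with different recommendations knows that the majority is correct and has margin one, so changing the count causes an expected loss.

The mediator is therefore exactly obedient against every individual and every pair. All five monitors have the same values, yet their median is wrong with probability $139/159$, or about 87%.
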